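# The Tail of the Covariance Sets the Speed of Predictable Progress

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a high dimensional stationary isotropic Gaussian random function, gradient span algorithms follow deterministic learning curves. We determine how fast the best of these curves approach the lowest reachable level. For the Matérn kernel the optimal gap after $n$ gradient evaluations is $n^{-\gamma+o(1)}$ with $\gamma=\frac2\pi\arcsin\frac34\approx0.540$, for every smoothness $s>1$. For the rational quadratic kernel with parameter $\alpha$ it is of order $n^{-\alpha/(2\alpha+2)}$. Multiplying either kernel by a squared exponential, however wide, changes the exponent to $2/3$. The lower bounds hold for all first order algorithms, and gradient span algorithms with constant prefactors attain them.

## 1 Introduction

Benning and Döring (2026) showed that optimization in high dimension is predictable. If a gradient span algorithm $\mathfrak G$ is run on an isotropic Gaussian random function $\mathbf f_N\colon\mathbb R^N\to\mathbb R$, the value at its $n$-th iterate converges to a number $\mathfrak f_n(\mathfrak G)$ as $N\to\infty$. Every covariance kernel therefore has a lower envelope of learning curves,
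$$\mathfrak f_n^*=\inf_{\mathfrak G}\mathfrak f_n(\mathfrak G).$$
We ask **which property of the kernel decides how quickly this envelope levels off**.

One might guess smoothness, which governs the rates of Gaussian process regression and Bayesian optimization in fixed dimension. One might also guess that the rate is universal, since all stationary kernels in question are mixtures of squared exponentials. Both guesses are wrong.

> **For the standard stationary kernels, the optimal learning curve approaches its limit like a power of $n$. The exponent reflects the decay of the covariance at long distances. Within the Matérn family it does not depend on the smoothness at all.**

More precisely, for the covariance $\frac1NC(\|x-y\|^2/2)$ the envelope converges to $-\int_0^\infty\sqrt{C''}$, and Theorem 2 gives the remaining gap.

| Kernel | $C(r)$ | Optimal gap after $n$ steps |
|---|---|---|
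| rational quadratic | $(1+r)^{-\alpha}$ | $\asymp n^{-\alpha/(2\alpha+2)}$ |
| Matérn, any $s>1$ | $\frac2{\Gamma(s)}r^{s/2}K_s(2\sqrt r)$ | $n^{-\frac2\pi\arcsin\frac34+o(1)}$ |
| tapered | either of the above times $e^{-ar}$ | $n^{-2/3+o(1)}$ |
| finitely many length scales | $\sum_ic_ie^{-t_ir}$ | $n^{-1+o(1)}$ |

The first three rows are the contribution of this article. The last row serves as a benchmark.

**Related work.** Benning and Döring (2026, Section 5) name bounds on $\mathfrak f_n$ and the search for a best optimizer as open directions. The optimal single step is known (Benning and Döring, 2024; see also Chouza et al., 2018). For random quadratic functions, optimal methods follow from orthogonal polynomials (Pedregosa and Scieur, 2020).

The limiting level is the one suggested by **spin glasses**. On a sphere of radius $R$, the function $\mathbf f_N$ is a spherical spin glass with mixture $\xi(q)=C(R^2(1-q))$. Without external field, such models have the algorithmic threshold $\int_0^1\sqrt{\xi''}$. It is attained along paths with orthogonal increments (Subag, 2021; see also El Alaoui et al., 2021), and Huang and Sellke (2022) prove a matching barrier for Lipschitz algorithms in even models. We borrow these paths and do not regard the value of the limit as new. To our knowledge, this literature does not determine the optimal rate in the number of gradient evaluations. Lower bounds for general first order methods at a fixed number of steps were developed for estimation problems by Celentano et al. (2020).

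Several of our tools come from elsewhere. The trace argument in Lemma 7 is that of Vybíral (2020) and Khare (2021), which Hinrichs et al. (2021) applied to quadrature. Our algorithm combines randomized smoothing (Duchi et al., 2012), Maurey's sampling argument (Pisier, 1981) and a multilevel tree of gradient differences (Giles, 2008; Arora et al., 2022). It is classical that harmonic measure quantifies the cost of analytic continuation (e.g. Trefethen, 2020).

**Organisation of the article.** Section 2 states the result and Section 3 explains the exponents informally. Section 4 contains a sketch of the proof, followed by the details. Section 5 discusses limitations. Appendix A lists the facts about Bessel functions that we use.

## 2 Setting and main results

### 2.1 The class of optimization algorithms

A *first order algorithm* chooses $X_n\in\mathbb R^N$ as a measurable function of an independent random seed and of $(\mathbf f_N(X_i),\nabla\mathbf f_N(X_i))_{i<n}$. By stationarity we may take $X_0=0$. A *gradient span algorithm* is the special case
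$$X_n=X_0+\sum_{i<n}h_{n,i}\nabla\mathbf f_N(X_i),$$
where the prefactors are dimension independent functions of the observed values and inner products.

We write $\mathfrak f_n(\mathfrak G)$ for the deterministic limit in probability of $\mathbf f_N(X_n)$. The infimum $\mathfrak f_n^*$ runs over all gradient span algorithms for which this limit exists. For the algorithms we construct, we prove its existence directly.

### 2.2 The class of random function distributions

Let $\mathbf f_N$ be centered and Gaussian with
$$\operatorname{Cov}(\mathbf f_N(x),\mathbf f_N(y))=\tfrac1NC\bigl(\tfrac{\|x-y\|^2}2\bigr),\qquad C(r)=\int_{(0,\infty)}e^{-tr}\,\nu(dt).$$
By Schoenberg's theorem, every continuous stationary isotropic kernel valid in all dimensions has this form, up to an additive constant. Define
$$k=-C',\qquad w=\sqrt{C''},\qquad E_\infty=\int_0^\infty w(r)\,dr,\qquad \Delta_n=\mathfrak f_n^*+E_\infty .$$

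**Assumption 1.** The measure $\nu$ is non-zero, $\int(1+t^{1+\epsilon})\,\nu(dt)<\infty$ for some $\epsilon>0$, and $E_\infty<\infty$.

The moment condition gives $\mathbf f_N$ a continuously differentiable version. The Matérn kernel has $\nu(dt)=t^{-s-1}e^{-1/t}dt/\Gamma(s)$ and satisfies the assumption for $s>1$, which is exactly the range where gradients exist. The rational quadratic kernel has $\nu(dt)=t^{\alpha-1}e^{-t}dt/\Gamma(\alpha)$. Multiplying $C$ by $e^{-ar}$ shifts $\nu$ by $a$. A change of variance or length scale does not affect the rates.

Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the kernel and on auxiliary parameters that have been fixed.

### 2.3 Main result: the optimal speed of progress

**Theorem 2.** Under Assumption 1 we have $\Delta_n\to0$ and $\Delta_n\gtrsim1/n$. Moreover:

- **(a)** If $C''(r)\asymp(1+r)^{-\alpha-2}$ for some $\alpha>0$, then $\Delta_n\asymp n^{-\alpha/(2\alpha+2)}$.
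- **(b)** If $C$ is a Matérn kernel with $s>1$, then $\Delta_n=n^{-\frac2\pi\arcsin\frac34+o(1)}$.
- **(c)** If, for some $a>0$, the measure $\nu$ has no mass on $(0,a]$ and a positive continuous density on $(a,\infty)$, then $\Delta_n=n^{-2/3+o(1)}$.
- **(d)** If $\nu$ has finite support, then $\Delta_n=n^{-1+o(1)}$.

The upper bounds are attained with constant prefactors satisfying $h_{j,j-1}\ne0$. The lower bounds extend to every first order algorithm: for all $n,N\geq1$,
$$\mathbb E\,\mathbf f_N(X_n)\ge-E_\infty+\Delta_{2n+1}-O\bigl(n/\sqrt N\bigr).\tag{1}$$

By (1), the lower bounds remain valid when $n$ grows like a small power of $N$.

## 3 A discussion of the exponents

This section is heuristic and is not used in the proofs.

A good algorithm gains $w(r)\,dr$ while its squared distance to its final point shrinks from $r$ to $r-dr$. To do so, it must identify the part of the gradient that is still relevant that far away. This signal has squared norm $k(r)$. It is hidden under short range fluctuations of order one, which an average of $n$ gradients reduces to order $1/n$. This suggests a horizon $R$ with $k(R)=1/n$ and a gap of $\int_R^\infty w$, which is the rate in (a). The loss occurs at the start of the path, long before a local minimum comes into view.

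In (b) and (c), the same reasoning predicts the exponent $1/2$. But an algorithm can average over spheres of several radii and combine the averages with weights of both signs. This separates the length scales and lets it see past the horizon. It amounts to analytic continuation in the Schoenberg variable $t$, whose price is a harmonic measure. Hence the arcsine in (b), and the exponent $\frac23=1-\frac2\pi\arcsin\frac12$ in (c).

After rescaling, the Matérn and rational quadratic kernels converge to the squared exponential as $s\to\infty$ or $\alpha\to\infty$. Their exponents nevertheless stay far from its exponent $1$.

## 4 Proof of Theorem 2

### 4.1 Sketch of the proof

**Idea 1: Replace algorithms by configurations of points.** Up to a small error, every query adds one explicit term to the conditional mean. The best algorithm is therefore described by a deterministic problem in $\ell^2$ (Section 4.2).

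**Idea 2: The gap is a weighted quadrature error.** It is bounded below by the error of approximating spherical averages with $n$ points. The radial Laplace transform of a good quadrature rule is at most of order $\sqrt n$ times this error on a complex disc, up to a harmless term. Complex analysis then limits its accuracy on the real axis (Section 4.3).

**Idea 3: Track all averages at the price of one.** The optimal path needs a different spherical average at every step. A binary tree of differences provides all of them with an overhead of $n^{o(1)}$ (Sections 4.4 and 4.5).

### 4.2 Reduction to a deterministic problem

Put $\rho(dt)=t\,\nu(dt)$ and $\chi_r(t)=e^{-tr/2}$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho)$. In the space $\mathcal T=\bigoplus_{q\ge0}(\ell^2)^{\otimes q}$, the vectors
$$\Phi_t(x)=e^{-t\|x\|^2/2}\bigoplus_q\sqrt{t^q/q!}\;x^{\otimes q}$$
satisfy $\langle\Phi_t(x),\Phi_t(y)\rangle=e^{-t\|x-y\|^2/2}$. In $L^2(\rho;\mathcal T)$ define $\Psi(z,r)=(\chi_r(t)\Phi_t(z))_t$ and the *feature* $\Phi(x)=\Psi(x,0)$. Then
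$$\langle\Psi(z,r),\Psi(z',r')\rangle=k\Bigl(\frac{r+r'+\|z-z'\|^2}2\Bigr).\tag{2}$$
One can think of $\Psi(z,r)$ as the average of $\Phi$ over an infinite dimensional sphere with center $z$ and radius $\sqrt r$.

Features of distinct points are linearly independent, because Gaussian kernels are strictly positive definite. Given points $x_0,x_1,\dots$, let $\phi_0,\phi_1,\dots$ be the Gram–Schmidt orthonormalization of their features, with $\phi_j=0$ if $x_j$ repeats an earlier point. Write $\phi_j(x)=\langle\Phi(x),\phi_j\rangle$.

**Definition 3 (Design).** A *design* of size $n$ consists of distinct points $x_0,\dots,x_{n-1}\in\ell^2$, a point $y$, and orthonormal vectors $e_0,\dots,e_{n-1}$ with $e_j\perp x_0,\dots,x_j$. Its *gain* is
$$\sum_{j<n}|\langle y,e_j\rangle\,\phi_j(y)|.$$
Let $E_n$ be the supremum of the gain over designs of size at most $n$, and let $\delta_n=E_\infty-E_n$.

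**Lemma 4 (Conditional mean).** Run a first order algorithm and form the $\phi_j$ from its queries. Let $\bar{\mathbf f}_j$ be the conditional mean of $\mathbf f_N$ after the query $X_j$. Then
$$\bar{\mathbf f}_j(x)=\sum_{i\le j}\langle x,\xi_i\rangle\phi_i(x)+R_j(x),\qquad \mathbb E\sup_x\bigl(|R_j(x)|^2+\|\nabla R_j(x)\|^2\bigr)\lesssim\frac{(j+1)^2}N.$$
Here, conditionally on the earlier observations, $\sqrt N\xi_j$ is a standard Gaussian vector in the orthogonal complement of $V_j=\operatorname{span}(X_0,\dots,X_j,\xi_0,\dots,\xi_{j-1})$. Moreover,
$$\mathbb E|\mathbf f_N(X_n)-\bar{\mathbf f}_{n-1}(X_n)|^2\le C(0)/N.$$

*Proof.* Condition on the seed. We use the standard fact that the Gaussian conditioning formulas remain valid when each observation point is a measurable function of earlier observations (Benning, 2026, Corollary 2.12). This gives the last claim at once.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $C(\|x-y\|^2/2)$. Let $\mathcal O_j\subset\mathcal H$ be spanned by the representers of the values and derivatives at $X_0,\dots,X_j$. By the conditioning formulas, $\sqrt N(\bar{\mathbf f}_j-\bar{\mathbf f}_{j-1})$ is conditionally a standard Gaussian vector in $\mathcal O_j\ominus\mathcal O_{j-1}$.

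For $v\perp V_j$ and $i\le j$, the derivative in direction $v$ at $X_i$ has the representer
$$x\mapsto\langle x,v\rangle\langle\Phi(x),\Phi(X_i)\rangle.$$
These functions have the same inner products as the tensors $v\otimes\Phi(X_i)$. They vanish on $V_j$, so they are orthogonal to the representers of the values and of the derivatives along $V_j$.

Split both $\mathcal O_j$ and $\mathcal O_{j-1}$ in this way. Then $\mathcal O_j\ominus\mathcal O_{j-1}$ is the orthogonal sum of $V_j^\perp\otimes\phi_j$ and a space of dimension at most $1+\dim V_j\le2j+1$. The first component defines $\xi_j$. If $\phi_j=0$, draw $\xi_j$ with independent randomness instead.

The second components are mutually orthogonal and add up to $R_j$, so $\mathbb E\|R_j\|^2_{\mathcal H}\le(j+1)^2/N$. Finally, every $R\in\mathcal H$ satisfies $|R|^2\le C(0)\|R\|^2_{\mathcal H}$ and $\|\nabla R\|^2\le k(0)\|R\|_{\mathcal H}^2$. ∎

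**Proposition 5 (Algorithms and designs).**

1. Every first order algorithm satisfies $\mathbb E(\mathbf f_N(X_n)+E_n)_-\lesssim n/\sqrt N$.
2. For $m\ge2n+1$ and $\epsilon>0$, some gradient span algorithm with constant prefactors and $h_{j,j-1}\ne0$ has $\mathfrak f_m\le-E_n+\epsilon$.

*Proof.* For the first claim, drop repeated queries and normalize the $\xi_j$, replacing any that vanish by new unit vectors outside $\mathbb R^N$. This gives a design with $y=X_n$. Hence the sum in Lemma 4 is at least $-E_n\max_j\|\xi_j\|$. We have $\mathbb E(\|\xi_j\|-1)_+\le\sqrt{2/N}$, and $E_n\le E_\infty$ by Proposition 6 below. The claim follows.

For the second claim, take a nearly optimal design. Decreasing $n$ if necessary, assume it has size $n$, and let $d=m-n\ge n+1$.

*Step 1: Move the design into the gradient span.* Choose orthonormal $e_{-d},\dots,e_{-1}$, orthogonal to $e_0,\dots,e_{n-1}$, such that all $x_j$ and $y$ lie in the span of $e_{-d},\dots,e_{n-1}$. Prepend the points $x_{-d}=0$ and $x_j=e_{j-1}$ for $-d<j<0$. Translate the original points and $y$ by $Te_{-1}$.

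As $T\to\infty$, the features of the prepended points become orthogonal to all others. So the terms of the gain with $j\ge0$ converge to their original values. Fix a large $T$, reindex, and write $x_m=y$. We obtain a design with gain above $E_n-\epsilon$, with $x_0=0$ and
$$x_j\in\operatorname{span}(e_0,\dots,e_{j-1}),\qquad 1\le j\le m.$$
By a small perturbation we may assume $\langle x_j,e_{j-1}\rangle\ne0$. Replacing some $e_j$ by $-e_j$, we may also assume $\langle y,e_j\rangle\phi_j(y)\le0$ for all $j$.

*Step 2: Define the prefactors.* Let $F_j(x)=\sum_{i\le j}\langle x,e_i\rangle\phi_i(x)$ and $F_{-1}=0$. Since $x_j\perp e_j$,
$$g_j:=\nabla F_j(x_j)=\nabla F_{j-1}(x_j)+\phi_j(x_j)e_j.$$
The first term lies in $\operatorname{span}(e_0,\dots,e_{j-1})$, and $\phi_j(x_j)>0$. So there are constants with $x_j=\sum_{i<j}h_{j,i}g_i$ and $h_{j,j-1}\ne0$. We use them as prefactors.

*Step 3: Convergence.* We claim that the Gram matrix of $(X_i,\xi_i,\nabla\mathbf f_N(X_i))_{i\le j}$ converges in probability to that of $(x_i,e_i,g_i)_{i\le j}$. Assume this for $j-1$.

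The point $X_j$ is the same combination of earlier gradients as $x_j$ is of the $g_i$. The vector $\xi_j$ has norm tending to one and is asymptotically orthogonal to all earlier vectors. By Lemma 4, $\nabla\mathbf f_N(X_j)=\nabla\bar{\mathbf f}_j(X_j)$ is, up to a vanishing error, a combination of the $X_i$ and $\xi_i$. Its coefficients are the same functions of the Gram matrix as those of $g_j$. These functions are continuous at the limit because the $x_i$ are distinct. This proves the claim.

Lemma 4 now gives $\mathbf f_N(X_m)\to F_{m-1}(y)$, which is minus the gain. ∎

Thus $\delta_n\le\Delta_n$, and $\Delta_m\le\delta_n$ for $m\ge2n+1$. Inequality (1) follows as well. It remains to prove the claimed rates for the non-increasing sequence $\delta_n$.

### 4.3 Lower bounds

Define the squared quadrature error
$$D_n(r)=\inf_{c_i\in\mathbb R,\;x_i\in\ell^2}\Bigl\|\Psi(0,r)-\sum_{i=1}^nc_i\Phi(x_i)\Bigr\|^2\le k(r).$$
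It is upper semicontinuous in $r$. By (2), it does not change if the center $0$ is moved.

**Proposition 6.** There is $c>0$ such that
$$\delta_n\ge\frac cn+\frac12\int_0^\infty D_n(r)\,(1/w)'(r)\,dr.$$

*Proof.* Fix a design. Let $r_j$ be the squared distance from $y$ to $V_j=\operatorname{span}(x_0,\dots,x_j,e_0,\dots,e_{j-1})$, where the last space is obtained by adding only the last $e_j$. Since $e_j\in V_{j+1}\ominus V_j$, we have $\langle y,e_j\rangle^2\le r_j-r_{j+1}$. Indices with $r_j=0$ contribute nothing. Omitting them, twice the gain is at most
$$\sum_jw(r_j)(r_j-r_{j+1})+\sum_j\frac{\phi_j(y)^2}{w(r_j)}.\tag{3}$$

The first sum is the integral of a step function below $w$. This function is constant on each of at most $n+2$ intervals covering $[1,2]$, where $-w'$ is bounded below. An interval of length $\ell$ therefore loses at least a constant times $\ell^2$. So the first sum is at most $E_\infty-2c/n$.

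For the second sum, let $r\le r_j$. Let $z$ be the projection of $y$ onto $V_j$ plus a vector of squared length $r_j-r$ orthogonal to $V_j$. For $x\in V_j$ we have $\|y-x\|^2=r+\|z-x\|^2$, and so $\langle\Phi(y),\Phi(x)\rangle=\langle\Psi(z,r),\Phi(x)\rangle$. Thus $\Phi(y)$ and $\Psi(z,r)$ have the same projection onto $\operatorname{span}(\phi_0,\dots,\phi_j)$. It follows that
$$\sum_{i:\,r_i\ge r}\phi_i(y)^2\le k(r)-D_n(r)\qquad\text{for all }r\ge0.$$
Integrate this against the measure $\omega$ with $\omega([0,r])=1/w(r)$. The integral of the left side dominates the second sum in (3). Since $k(r)=\int_r^\infty w^2$, Fubini's theorem gives $\int k\,d\omega=E_\infty$. ∎

**Lemma 7 (Quadrature rules on a disc).** Fix $t_0>0$ with $\rho([t_0,\infty))>0$, and let $\mathbb D=\{z\in\mathbb C:|z-t_0|<t_0\}$. For all $n$ and $r$ there is a holomorphic function $g_r$ on $\mathbb D$ with
$$\int_{(0,2t_0)}|g_r-\chi_r|^2\,d\rho\le D_n(r),\qquad\sup_{\mathbb D}|g_r|\lesssim e^{-t_0r/2}+\sqrt{nD_n(r)}.$$

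*Proof.* Take a rule $(c_i,x_i)_{1\le i\le n}$ with squared error $D$. Then $D=\int Q\,d\rho$, where
$$Q(t)=\Bigl\|\sum_ic_i\Phi_t(x_i)-\chi_r(t)\Phi_t(0)\Bigr\|^2.$$
Let $g(z)=\sum_ic_ie^{-z\|x_i\|^2/2}$. The component of tensor degree zero shows that $|g(t)-\chi_r(t)|^2\le Q(t)$.

Fix $t$ and put $x_0=0$, $c_0=-\chi_r(t)$. The operator
$$T=\sum_{i=0}^nc_i\,\Phi_{t/2}(x_i)\otimes\Phi_{t/2}(x_i)$$
has rank at most $n+1$ and squared Hilbert–Schmidt norm $Q(t)$. Its trace norm is therefore at most $\sqrt{(n+1)Q(t)}$. For complex $|\lambda|\le1$, let $B$ be the contraction that multiplies tensors of degree $q$ by $\lambda^q$. Then $\operatorname{tr}(BT)=g(t(1-\lambda))-\chi_r(t)$. Hence
$$|g(z)|\le\chi_r(t)+\sqrt{(n+1)Q(t)}\qquad\text{for }|z-t|\le t.$$
This disc contains $\mathbb D$ whenever $t\ge t_0$, and some $t\ge t_0$ satisfies $Q(t)\le D/\rho([t_0,\infty))$. Now let $D\to D_n(r)$ and apply Montel's theorem and Fatou's lemma. ∎

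#### The lower bound in (a)

Fix any admissible $t_0$. Write $\chi_r^2=\chi_r(\chi_r-g_r)+\chi_rg_r$ and integrate over $(0,2t_0)$:
$$k(r)-k(0)e^{-2t_0r}\le\sqrt{k(r)D_n(r)}+k(r/2)\sup_{\mathbb D}|g_r|.$$
Here $k(r/2)\asymp k(r)\asymp(1+r)^{-\alpha-1}$. So Lemma 7 gives $D_n(r)\gtrsim\min(k(r),1/n)$ for all $r$ above a constant.

Let $R=n^{1/(\alpha+1)}$. For a large constant $A$ we have $1/w(AR)-1/w(R)\gtrsim R^{1+\alpha/2}$, while $D_n\gtrsim1/n$ on $[R,AR]$. Proposition 6 yields
$$\delta_n\gtrsim R^{1+\alpha/2}/n=n^{-\alpha/(2\alpha+2)}.$$

#### The lower bound in (b)

Take $t_0=1/4$, so that $t(\zeta)=\frac1{2(1+\zeta)}$ maps the half plane $\operatorname{Re}\zeta>0$ onto $\mathbb D$. Fix a small $\eta>0$, let $\tau=\frac1\pi\log n$, and define
$$\mathcal L(g)=\int_0^\infty t(\zeta)^{3/2}g(t(\zeta))\,e^{-\zeta}K_{i\tau}(\zeta)\,d\zeta .$$

*Step 1: Two bounds on $\mathcal L$.* In the variable $\zeta$, the measure $\rho$ on $(0,\frac12)$ is a multiple of $(1+\zeta)^{s-2}e^{-2\zeta}d\zeta$. By (A.2) and Cauchy–Schwarz,
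$$|\mathcal L(g)|\lesssim n^{-1/2+\eta}\Bigl(\int_{(0,1/2)}|g|^2\,d\rho\Bigr)^{1/2}.\tag{4}$$

If $g$ is bounded and holomorphic on $\mathbb D$, then $t(\zeta)^{3/2}g(t(\zeta))$ belongs to the Hardy space $H^2$ of the half plane. By the Paley–Wiener theorem it equals $\int_0^\infty e^{-p\zeta}G(p)\,dp$ with $\|G\|_2\lesssim\sup_{\mathbb D}|g|$. Apply (A.3) with $\cosh\vartheta=1+p$, and use $|\sin\tau\vartheta|\le\tau\vartheta$. This gives
$$|\mathcal L(g)|\le\frac{\pi\tau}{\sinh\pi\tau}\|G\|_2\Bigl(\int_0^\infty\frac{\vartheta^2\,d\vartheta}{\sinh\vartheta}\Bigr)^{1/2}\lesssim\frac{\log n}n\sup_{\mathbb D}|g|.\tag{5}$$
Here and below, the bound $|K_{i\tau}|\le K_0$ justifies Fubini's theorem. Applying (4) to $\chi_r-g_r$ and (5) to $g_r$, we obtain
$$|\mathcal L(\chi_r)|\lesssim n^{-1/2+\eta}\sqrt{D_n(r)}+\frac{\log n}ne^{-r/8}.\tag{6}$$

*Step 2: Superpose the radii.* Fix $0<\beta<\frac12$ and let $\theta=\arccos(1-\beta^2)$. A Gaussian integral gives
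$$\int_0^\infty\sinh(\beta\sqrt r)\,\chi_r(t)\,dr=\sqrt{2\pi}\,\beta\,t^{-3/2}e^{\beta^2/(2t)}.$$
So, by (A.3) with $\vartheta=i\theta$,
$$\int_0^\infty\sinh(\beta\sqrt r)\,\mathcal L(\chi_r)\,dr=\sqrt{2\pi}\,\beta e^{\beta^2}\frac{\pi\sinh\theta\tau}{\sin\theta\,\sinh\pi\tau}\asymp n^{\theta/\pi-1}.$$
The last term of (6) is negligible in comparison. By Cauchy–Schwarz and Proposition 6, for large $n$,
$$n^{\theta/\pi-1/2-\eta}\lesssim\int_0^\infty\sinh(\beta\sqrt r)\sqrt{D_n(r)}\,dr\le\sqrt{2\delta_n}\Bigl(\int_0^\infty\frac{\sinh^2(\beta\sqrt r)}{(1/w)'(r)}\,dr\Bigr)^{1/2}.$$

*Step 3: The last integral is finite.* We have $(1/w)'=|C'''|/(2(C'')^{3/2})$. By (A.1), this is $e^{(1+o(1))\sqrt r}$ at infinity, and $2\beta<1$. Near zero, $C''(r)\le k(0)/r$ shows that the integrand is $O(r^{-1/2})$.

Hence $\delta_n\gtrsim n^{2\theta/\pi-1-2\eta}$. As $\beta\uparrow\frac12$, the exponent $1-2\theta/\pi$ tends to $1-\frac2\pi\arccos\frac34=\frac2\pi\arcsin\frac34$.

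#### The lower bound in (c)

Fix $0<p<a/2$ and $a<a'<t_0$, and put $I=[a',t_0]$. Since $-C'''\ge aC''$, we have $(1/w)'\gtrsim e^{ar/2}$ for $r\ge1$. Proposition 6 and Cauchy–Schwarz give $\int_1^\infty e^{pr/2}\sqrt{D_n(r)}\,dr\lesssim\sqrt{\delta_n}$. So for some $r_*\in[1,2]$,
$$\sum_{r\in r_*+\mathbb N_0}e^{pr/2}\sqrt{D_n(r)}\lesssim\sqrt{\delta_n}.$$
Summing over the same set, define on $\mathbb D$
$$F(z)=e^{-(z-p)r_*/2}-\bigl(1-e^{-(z-p)/2}\bigr)\sum_re^{pr/2}g_r(z).$$
Then $F(p)=1$. By Lemma 7 and $n\delta_n\gtrsim1$, we have $\sup_{\mathbb D}|F|\lesssim\sqrt{n\delta_n}$. On $I$, the geometric series gives
$$F(t)=\bigl(1-e^{-(t-p)/2}\bigr)\sum_re^{pr/2}(\chi_r-g_r)(t).$$
The density of $\rho$ is bounded below on $I$, so $\|F\|_{L^2(I)}\lesssim\sqrt{\delta_n}$.

Let $\mu$ be the harmonic measure of $\mathbb D\setminus I$ seen from $p$. Its density on $I$ has only inverse square root singularities at the two tips, and so lies in $L^{4/3}$. Hölder's inequality gives $\int_I|F|^{1/2}d\mu\lesssim\delta_n^{1/4}$. By subharmonicity and Jensen's inequality,
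$$0=\log|F(p)|\le\mu(I)\log\sqrt{\delta_n}+(1-\mu(I))\log\sqrt{n\delta_n}+O(1).$$
Thus $\delta_n\gtrsim n^{-1+\mu(I)}$.

Let $t_0\to\infty$, $a'\downarrow a$ and $p\uparrow a/2$. Then $\mu(I)$ tends to the probability that planar Brownian motion started at $a/2$ hits $[a,\infty)$ before the imaginary axis. This is the value of $\frac2\pi\operatorname{Re}\arcsin(z/a)$ at $z=a/2$, namely $\frac13$.

The lower bound in (d) is contained in Proposition 6.

### 4.4 Following a path with orthogonal increments

Fix a grid $r_0>\dots>r_L=0$ with cell lengths $d_l=r_l-r_{l+1}$, and orthonormal vectors $b_0,\dots,b_{L-1}$. Put
$$z_l=\sum_{i<l}\sqrt{d_i}\,b_i,\qquad y=z_L,\qquad H_l=\{b_l,\dots,b_{L-1}\}^\perp.$$

**Lemma 8 (Tracking).** Let $\mathcal A_0\subset\dots\subset\mathcal A_{L-1}$ be finite sets with $\mathcal A_l\subset H_l$, and let $S_l=\operatorname{span}\Phi(\mathcal A_l)$. Suppose that $0=\sigma_{-1}\le\sigma_0\le\dots\le\sigma_{L-1}$ and
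$$\operatorname{dist}(\Psi(z_l,r_l),S_l)^2\le k(r_l)-\sigma_l.$$
Then, for $n=|\mathcal A_{L-1}|+2L$,
$$E_n\ge\sum_{l<L}\sqrt{d_l(\sigma_l-\sigma_{l-1})}.$$

*Proof.* Add two new points of $H_l$ at each index $l$. For $x\in H_l$ we have $\|y-x\|^2=r_l+\|z_l-x\|^2$. So $\Phi(y)$ and $\Psi(z_l,r_l)$ have the same projection onto $S_l$, and its squared norm is at least $\sigma_l$.

Choose inductively orthonormal $v_l\in S_l$ with $\langle v_l,\Phi(y)\rangle=\sqrt{\sigma_l-\sigma_{l-1}}$. This is possible because the complement of $v_0,\dots,v_{l-1}$ in $S_l$ has dimension at least two, and the projection of $\Phi(y)$ onto it has squared norm at least $\sigma_l-\sigma_{l-1}$.

Let $U\colon S_{L-1}\to\ell^2$ be a linear isometry with $Uv_l=b_l$. Choose it to map the complement of the $v_l$ to vectors orthogonal to all points and all $b_l$. List the points in order of appearance and set $e_j=U\phi_j$.

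If $x_j$ first appears in $\mathcal A_l$, then $\phi_j\perp v_0,\dots,v_{l-1}$, and so $e_j\perp\mathcal A_l$. We therefore have a design. Its gain is at least
$$\sum_j\langle U^*y,\phi_j\rangle\langle\phi_j,\Phi(y)\rangle=\langle U^*y,\Phi(y)\rangle=\sum_l\sqrt{d_l}\,\langle v_l,\Phi(y)\rangle.\qquad∎$$

Call a finite sum $\sum_ic_i\Psi(z'_i,u_i)$ an *$l$-mixture of mass $A$* if all $z_i'\in\operatorname{span}(b_0,\dots,b_{l-1})$ and $\sum_i|c_i|\le A$.

**Lemma 9 (Sampling).** Let $Y$ be an $l$-mixture of mass $A$ and let $M\geq1$. There are $M$ points in $H_l$ whose features span a space at squared distance at most $k(0)A^2/M$ from $Y$.

*Proof.* Assume $A=\sum|c_i|>0$. Draw independent indices $i_1,\dots,i_M$ with probabilities $|c_i|/A$. Take orthonormal $e'_1,\dots,e'_M$ orthogonal to all the path directions, and set
$$Y_j=A\operatorname{sign}(c_{i_j})\,\Phi\bigl(z'_{i_j}+\sqrt{u_{i_j}}\,e_j'\bigr).$$
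By (2), $\mathbb E\langle Y_j,Y\rangle=\mathbb E\langle Y_j,Y_{j'}\rangle=\|Y\|^2$ for $j\ne j'$. So the average of the $Y_j$ has mean squared error $(k(0)A^2-\|Y\|^2)/M$. Some realization does at least as well. ∎

#### Convergence of $\delta_n$ to zero

Take a uniform grid of mesh $d$ and sample every $\Psi(z_l,r_l)$ with $M$ points. Apply Lemma 8 with $\sigma_l=(k(r_l)-k(0)/M)_+$ and let $M\to\infty$. By Cauchy–Schwarz,
$$\sup_nE_n\ge\sum_{l=1}^{L-1}\sqrt{d\,(k(r_l)-k(r_{l-1}))}\ge\int_d^{r_0}w.$$
Now let $d\to0$ and $r_0\to\infty$.

#### The upper bound in (a)

Fix $\frac2{\alpha+1}<p<\frac2\alpha$. Put $R=(L+1)^p$ and $1+r_l=R(l+1)^{-p}$. Then
$$k(r_l)-k(r_{l-1})\asymp R^{-\alpha-1}l^{p(\alpha+1)-1},\qquad I_l:=\int_{r_{l+1}}^{r_l}w\asymp R^{-\alpha/2}(l+1)^{p\alpha/2-1}.$$
For $l\ge1$, sample $\Psi(z_l,r_l)$ with $\lceil k(0)/(k(r_l)-k(r_{l-1}))\rceil$ points. Since $p(\alpha+1)>2$, the resulting design has size $O(R^{\alpha+1})$.

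Lemma 8 applies with $\sigma_0=0$ and $\sigma_l=k(r_{l-1})$. For $l\ge2$, Cauchy–Schwarz shows that its $l$-th term is at least $\sqrt{d_l/d_{l-2}}\,I_{l-2}=(1-O(1/l))I_{l-2}$. Since $p\alpha<2$, the gain falls short of $E_\infty$ by at most
$$\int_{r_0}^\infty w+I_{L-2}+I_{L-1}+O\Bigl(\sum_l\frac{I_l}{l+1}\Bigr)\lesssim R^{-\alpha/2}.$$
This gives $\delta_n\lesssim n^{-\alpha/(2\alpha+2)}$ and completes (a).

### 4.5 The upper bounds for rapidly decaying kernels

Plain averaging is too expensive in the remaining cases. We measure the cost of signed averaging by the following seminorm on $L^2(\rho)$:
$$\mathcal N_m(\chi)=\inf\Bigl\{\Bigl\|\chi-\sum_ic_i\chi_{u_i}\Bigr\|_\rho+m^{-1/2}\sum_i|c_i|\Bigr\}.$$
The infimum runs over finite sums with $u_i\ge0$.

**Proposition 10 (Multilevel tracking).** Let $0<\gamma\le1$ and assume $w(r)\le e^{-(1+o(1))\sqrt r}$ as $r\to\infty$. Suppose that, for $m=2^J\to\infty$ and uniformly over integers $1\le u\le J^2$,
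$$\mathcal N_m(\chi_u)^2\le m^{-\gamma+o(1)}\sqrt{k(u)}.\tag{7}$$
Then $\delta_n\le n^{-\gamma+o(1)}$.

*Proof.* Fix a large integer $d$. Note that (7) also holds for $u=0$, since $\mathcal N_m(\chi_0)\le m^{-1/2}$.

*Step 1: The grid.* Tile $[4^{-J},J^2+2]$ by $O(J^2)$ *stages* $[u+v,u+2v]$. Here either $v=1$ and $u\in\{0,\dots,J^2\}$, or $u=0$ and $v\in\{2^{-1},\dots,2^{-2J}\}$. Divide every stage into $m$ equal cells and add the final grid point $0$. Write $z(r_l)=z_l$.

Consider one stage. By (7), there is $g=\sum c_i\chi_{u_i}$ with $A=\sum|c_i|$ such that
$$\|g-\chi_u\|_\rho^2+A^2/m\le m^{-\gamma+o(1)}\sqrt{k(u)}.$$
For a grid point $r=r_l$ of the stage, let $Y(r)=g\,\Psi(z(r),r-u)$, where the product is taken pointwise in $t$. This is an $l$-mixture of mass $A$, and
$$\|Y(r)-\Psi(z(r),r)\|\le\|g-\chi_u\|_\rho.$$

*Step 2: Short increments have small mass.* Let $[r',r]$ be a dyadic subinterval of the stage of length $v2^{-j}$, where $0\le j\le J$ and $r'=r_l$. We claim that $Y(r')-Y(r)$ lies within $O(A/m)$ of an $l$-mixture of mass $O(A2^{-j/2}m^{1/d})$.

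Put $\kappa=m^{-1/d}$ and $\lambda_*=2^{-j/2}$. If $\lambda_*>\kappa$, the difference itself is such a mixture. Otherwise, let $b$ be the unit vector pointing from $z(r)$ to $z(r')$, and define
$$\Gamma(\lambda)=g\,\Psi\bigl(z(r)+\lambda\sqrt v\,b,\;r-u-\lambda^2v\bigr),\qquad0\le\lambda\le1.$$
Every $\Gamma(\lambda)$ is an $l$-mixture of mass $A$. We have $\Gamma(0)=Y(r)$, $\Gamma(\lambda_*)=Y(r')$ and
$$\langle\Gamma(\lambda),\Gamma(\lambda')\rangle=\int g(t)^2e^{-t(r-u)}e^{tv\lambda\lambda'}\rho(dt).$$
Expanding the last exponential shows that, up to an isometry, $\Gamma(\lambda)=\sum_q\lambda^q\Gamma_q$ with orthogonal $\Gamma_q$ and $\sum_q\|\Gamma_q\|^2\le k(0)A^2$. So on $[0,\kappa]$ the curve $\Gamma$ is within $O(A/m)$ of a polynomial of degree $d$.

Let $\ell_0,\dots,\ell_d$ be the Lagrange polynomials of the nodes $i/d$. Then $\Gamma(\lambda_*)-\Gamma(0)$ is within $O(A/m)$ of
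$$\sum_{i=0}^d\bigl(\ell_i(\lambda_*/\kappa)-\ell_i(0)\bigr)\,\Gamma(i\kappa/d).$$
The coefficients are $O(\lambda_*/\kappa)$, which proves the claim.

*Step 3: Sample the tree.* Using Lemma 9, sample $Y(u+2v)$ with $m$ points. Sample each mixture from Step 2 with $2^{J-j}$ points, which enter $\mathcal A_l$ at the lower endpoint $r_l$ of its interval. Each squared error is $O(A^2m^{2/d-1})$. Every level $j$ uses $m$ points, so all stages together use $O(J^3m)$ points.

Any $Y(r_l)$ is the sum of $Y(u+2v)$ and at most $J$ increments over dyadic intervals lying above $r_l$. Hence
$$\operatorname{dist}(\Psi(z_l,r_l),S_l)^2\lesssim\|g-\chi_u\|_\rho^2+J^2A^2m^{2/d-1}.$$
Since $k$ is log-convex, $k(u)\lesssim k(u+2)\le k(r_l)$. For large $m$, the squared distance is therefore at most $\epsilon\sqrt{k(r_l)}$, where $\epsilon=m^{-\gamma+3/d}$. It is also trivially at most $k(r_l)$.

*Step 4: Sum the gain.* Lemma 8 now applies with $\sigma_l=\sigma(r_l)$, where $\sigma=(\sqrt k-\epsilon)_+^2$. If $d_l=d_{l-1}$, its $l$-th term is at least
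$$\int_{r_l}^{r_{l-1}}\sqrt{-\sigma'}\ge\int_{r_l}^{r_{l-1}}w\,\bigl(1-\epsilon/\sqrt k\bigr).$$
This accounts for all cells of a stage except the lowest, on which $\int w\le v\,w(v)/m\le E_\infty/m$. Furthermore,
$$\int_0^{4^{-J}}w\le\frac{\sqrt{k(0)}}m,\qquad\int_{r_0}^\infty w\lesssim\frac1m,\qquad\int_0^{r_0}\frac w{\sqrt k}\le\sqrt{r_0\log\frac{k(0)}{k(r_0)}}\lesssim J^2.$$
The last bound holds because $k$ decays at most exponentially.

So a design of size $O(J^3m)$ has gain $E_\infty-O(J^2\epsilon)$. Since $d$ is arbitrary, the proposition follows. ∎

The decay condition on $w$ holds in (b), (c) and (d), so it remains to verify (7). By the Hahn–Banach theorem, there is a linear functional dominated by $\mathcal N_m$ that agrees with it at $\chi_u$. Hence there is $\varphi$ with $\|\varphi\|_\rho\le1$ such that $\psi(r)=\int\chi_r\varphi\,d\rho$ satisfies
$$\psi(u)=\mathcal N_m(\chi_u),\qquad|\psi(r)|\le\min\bigl(m^{-1/2},\sqrt{k(r)}\bigr)\quad\text{for all }r\ge0.\tag{8}$$
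Fix a small $\eta>0$.

#### The upper bound in (b)

Let $\theta_0=\arccos\frac34$ and $\gamma=1-2\theta_0/\pi=\frac2\pi\arcsin\frac34$. Consider
$$S(\xi)=\int_{\mathbb R}\psi(1+x^2)e^{-i\xi x}\,dx=\int\sqrt{2\pi/t}\;e^{-t/2-\xi^2/(2t)}\varphi(t)\,\rho(dt).$$
The right side is holomorphic where $\operatorname{Re}(1+\xi^2)>0$, and Cauchy–Schwarz gives
$$|S(\xi)|^2\lesssim\int_0^\infty t^{-s-1}e^{-t-\operatorname{Re}(1+\xi^2)/t}\,dt.$$
Substitute $\xi=\sqrt2\sinh(\vartheta/2)$, so that $1+\xi^2=\cosh\vartheta$. On the strip $0\le\operatorname{Im}\vartheta\le\frac\pi2-\eta$, formula (A.1) gives
$$|S|\lesssim\exp\bigl(-ce^{|\operatorname{Re}\vartheta|/2}\bigr)$$
for some $c>0$. On the real axis, (8) gives $|S|\lesssim m^{-1/2+\eta}$. By the three lines theorem, $|S|\lesssim m^{-\gamma/2+O(\eta)}$ on the line $\operatorname{Im}\vartheta=\theta_0$.

On this line, $\operatorname{Im}\xi\ge\sqrt2\sin(\theta_0/2)=\frac12$. Move the Fourier inversion integral there, and bound $|S|$ by $(\sup|S|)^{1-\eta}|S|^\eta$. For $x\ge0$ we get
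$$|\psi(1+x^2)|\lesssim m^{-\gamma/2+O(\eta)}e^{-x/2}.$$
Thus $\mathcal N_m(\chi_u)^2\lesssim m^{-\gamma+O(\eta)}e^{-\sqrt u}$. By (A.1), $e^{-\sqrt u}\le m^{o(1)}\sqrt{k(u)}$ for $1\le u\le J^2$. This proves (7).

#### The upper bound in (c)

Now let
$$S(z)=\int\frac{\varphi(t)}{t-z}\,\rho(dt).$$
This function is holomorphic off $[a,\infty)$ and bounded by $\sqrt{k(0)}/\operatorname{dist}(z,[a,\infty))$. For $\operatorname{Re}z<0$ it equals $\frac12\int_0^\infty\psi(r)e^{zr/2}dr$. So (8) gives $|S|\le m^{-1/2}/\eta$ on the line $\operatorname{Re}z=-\eta$.

Substitute $z=-\eta+(a+\eta)\sin\vartheta$ with $0\le\operatorname{Re}\vartheta\le\frac\pi2-\eta$. The image of this strip stays at a positive distance from $[a,\infty)$. Let $\mathcal C$ be the image of the vertical line that is mapped through $p=\frac a2+\eta$. This line has $\operatorname{Re}\vartheta=\frac\pi6+O(\eta)$. By the three lines theorem, $|S|\lesssim m^{-1/3+O(\eta)}$ on $\mathcal C$.

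The curve $\mathcal C$ is a branch of a hyperbola with vertex $p$ that surrounds $[a,\infty)$. For $u\ge1$, Cauchy's formula gives
$$|\psi(u)|=\frac1{2\pi}\Bigl|\int_{\mathcal C}e^{-zu/2}S(z)\,dz\Bigr|\lesssim m^{-1/3+O(\eta)}e^{-pu/2}.$$
Since $k(u)\ge\rho((a,2p])\,e^{-2pu}$, this proves (7) with $\gamma=\frac23$.

#### The upper bound in (d)

Let $t_1<\dots<t_q$ be the atoms of $\nu$. Inverting a fixed Vandermonde matrix gives a sum $\sum_{i=0}^{q-1}c_i\chi_i$ that equals $\chi_u$ at every atom, with $\sum|c_i|\lesssim e^{-t_1u/2}$. So $\mathcal N_m(\chi_u)^2\lesssim k(u)/m$, which proves (7) with $\gamma=1$.

This completes the proof of Theorem 2. ∎

## 5 Discussion and Outlook

The result has three limitations.

**A1. Subpolynomial factors.** In (b), (c) and (d) we determine the exponent only.

**A2. The algorithms are theoretical.** They know the kernel and the budget $n$, and they work in exact arithmetic. Most of their queries are probes, with no guarantee on the function value there. We do not bound the prefactors, or the dimension needed for the limit to be accurate. In particular, we do not show that gradient descent or momentum methods attain these rates.

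**A3. Stationarity.** The proofs rely on the Schoenberg mixture. We do not treat non-stationary isotropic kernels.

The proofs also suggest an extension.

**E1. A general formula.** Suppose the support of $\nu$ is a finite union of intervals, with minimum $a>0$ and maximum $b$, and that $\nu$ has a positive density on it. We expect the exponent to be the probability that Brownian motion started at $a/2$ leaves the disc $|z-b|<b$ before it hits the support. We have not proved this.

## Appendix A. Bessel functions

For $x>0$ we have $K_\mu(x)=\frac12\int_{\mathbb R}e^{-x\cosh\vartheta+\mu\vartheta}\,d\vartheta$. For real $\mu$, and $r$ bounded away from zero, a substitution and Laplace's method give
$$\int_0^\infty t^{-\mu-1}e^{-rt-1/t}\,dt=2r^{\mu/2}K_\mu(2\sqrt r)\asymp r^{\mu/2-1/4}e^{-2\sqrt r}.\tag{A.1}$$
With $\mu=s-j$, this describes the $j$-th derivative of the Matérn kernel.

Moving the path of integration to $\mathbb R+i(\frac\pi2-\eta)$ gives, for $\tau\ge0$ and $0<\eta\le\frac\pi2$,
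$$|K_{i\tau}(x)|\le e^{-(\pi/2-\eta)\tau}K_0(x\sin\eta).\tag{A.2}$$
The function $K_0$ has a logarithmic singularity at zero and decays exponentially.

Finally, for $\vartheta>0$, and for $\vartheta=i\theta$ with $0<\theta<\pi$,
$$\int_0^\infty e^{-\zeta\cosh\vartheta}K_{i\tau}(\zeta)\,d\zeta=\frac{\pi\sin\tau\vartheta}{\sinh\vartheta\,\sinh\pi\tau}\tag{A.3}$$
(Gradshteyn and Ryzhik, 2007, 6.611.3).
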